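# A Trichotomy for the Dimension-Independent Sample Complexity of Supervised Feature Extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Supervised principal component analysis extracts $q$ features by maximizing their Hilbert-Schmidt independence criterion (HSIC) with the label. Its known generalization bound depends neither on the input dimension nor on $q$. However, the method places a linear kernel on the extracted features, and such a kernel cannot detect non-linear dependence. We ask which other kernels keep the sample complexity independent of $q$. Among continuous rotation-invariant kernels, these are exactly the dot-product kernels. For non-constant Lipschitz kernels, the minimax excess risk with $m$ samples has one of just three orders: $1/m$ for affine kernels, $1/\sqrt{qm}+1/m$ for the other dot-product kernels, and $\min\{1,\sqrt{q/m}\}$ for all remaining kernels. In particular, extracting more features requires more samples with the Gaussian kernel and fewer samples with the exponential kernel, although both are universal and they differ only by normalization.

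**Keywords:** Supervised PCA, HSIC, Sample Complexity, Minimax Rate, Dot-Product Kernel

## 1. Introduction

Kernel supervised principal component analysis (KSPCA) (Barshan et al., 2011) maps the inputs to a Hilbert space and then looks for the $q$-dimensional projection that depends most strongly on the label. Dependence is measured by HSIC (Gretton et al., 2005). Ashtiani and Ghodsi (2015) gave a bound of order $1/\sqrt m$ on the excess risk of this method, free of both the input dimension and $q$. They attributed it to the small norms of the inputs and of the projection.

KSPCA applies a linear kernel to the projected data, whereas the theorem by which HSIC characterizes independence uses a universal kernel. Several methods accordingly maximize the same criterion, under the same constraint, with a non-linear kernel applied after the projection. Wu et al. (2019) give a common algorithm for Gaussian, polynomial and other kernels. Dimension reduction by distance covariance (Sheng and Yin, 2016) uses a criterion of the same form (Sejdinovic et al., 2013). It is therefore natural to ask: *which kernels on the extracted features retain the guarantee of KSPCA?*

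The available theory does not decide this. Fukumizu et al. (2009) prove consistency for a related criterion in fixed dimension. Ni and Huo (2024) bound uniform deviations of HSIC through the Gaussian complexity of a class of vector-valued maps, which for projections can be of order $q/\sqrt m$. Arguments from metric learning (Verma and Branson, 2015; Cao et al., 2016) give $\sqrt{q/m}$ for Lipschitz functions of the squared distance, including the Gaussian kernel. These are upper bounds, and they do not show whether the growth in $q$ is real. The minimax lower bounds of Kalinke and Szabó (2024) and Cribeiro-Ramallo et al. (2026) concern estimating the value of HSIC for a fixed representation.

In this paper, we determine the minimax excess risk for every Lipschitz rotation-invariant kernel, jointly in $m$ and $q$ and without logarithmic factors. Only three rates occur, and empirical maximization attains each of them. For non-affine dot-product kernels, the rate is smaller than $\sqrt{q/m}$ by a factor of order $q$ when $q\le m$. For every kernel that is not a dot-product kernel, no algorithm improves on $\sqrt{q/m}$ in this range. The norms of the inputs and of the projection are the same in all cases, so they alone do not account for the behavior of KSPCA.

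Section 2 recalls HSIC, and Section 3 defines the learning problem. The main result is stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2. Hilbert-Schmidt Independence Criterion and Isotropic Kernels

**Notations.** Let $\mathcal B$ be the closed unit ball of the real Hilbert space $\ell^2$, with standard basis $e_1,e_2,\dots$. We identify $\mathbb R^q$ with the first $q$ coordinates. Let $\mathcal D$ be a Borel probability measure on $\mathcal B\times[-1,1]$. For $(x,y)\sim\mathcal D$, write $\mu=\mathbb E y$ and $\bar y=y-\mu$. Norms of matrices and operators are Hilbert-Schmidt norms unless stated otherwise. The symbol $\asymp$ denotes equality up to positive factors that depend only on the kernel.

**Definition 1 (Isotropic Kernel)**
A continuous positive semidefinite kernel $k$ on $\mathcal B$ is *isotropic* if $k(z,z')$ depends only on $\|z\|$, $\|z'\|$ and $\langle z,z'\rangle$. It is a *dot-product kernel* if it depends only on $\langle z,z'\rangle$, and *affine* if it equals $a_0+a_1\langle z,z'\rangle$.

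An isotropic kernel is determined by its values on the unit disc of $\mathbb R^2$, so it is bounded. We scale it so that $k(z,z)\le1$, and let $\phi$ be a feature map. We denote by $\omega$ a continuous, concave, non-decreasing modulus of continuity of $k$ on pairs of points of that disc, with $\omega(0)=0$. Such a modulus exists because the domain is compact and convex. If $k$ is Lipschitz, we take $\omega$ linear.

**Definition 2 (HSIC)**
With the linear kernel on the labels, the HSIC of $z\in\mathcal B$ and $y$ is
$$\big\|\mathbb E[\bar y\,\phi(z)]\big\|^2=\mathbb E\big[\bar y\,\bar y'\,k(z,z')\big],$$
where $(z',y')$ is an independent copy of $(z,y)$.

The following description of dot-product kernels is due to Schoenberg (1942).

**Theorem 3 (Dot-Product Kernels)**
If $g$ is continuous and $g(\langle z,z'\rangle)$ is positive semidefinite on the unit sphere of $\ell^2$, then $g(t)=\sum_{j\ge0}a_jt^j$ on $[-1,1]$, with $a_j\ge0$ and $\sum_j a_j<\infty$.

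For a dot-product kernel we may thus take $\phi(z)=\bigoplus_j\sqrt{a_j}\,z^{\otimes j}$. If $P$ is an orthogonal projection, then so is $\Gamma_P=\bigoplus_jP^{\otimes j}$, and
$$\phi(Px)=\Gamma_P\,\phi(x).\tag{1}$$

## 3. Supervised Principal Component Analysis with a Kernel on the Features

Let $U:\mathbb R^q\to\ell^2$ satisfy $U^TU=I$. By isotropy, the HSIC of the features $U^Tx$ and the label depends only on the rank-$q$ projection $P=UU^T$. It equals
$$f(P,\mathcal D)=\big\|\mathbb E[\bar y\,\phi(Px)]\big\|^2\in[0,1].\tag{2}$$

Given an iid sample $S=\{(x_i,y_i)\}_{i=1}^m$, the empirical version of (2) is
$$f(P,S)=\frac{\mathbf{tr}(K_PHYY^TH)}{m^2},\qquad (K_P)_{ij}=k(Px_i,Px_j),\tag{3}$$
where $H$ is the centering matrix and $Y$ is the label vector. An *empirical maximizer* maximizes (3) over rank-$q$ projections. One exists, since it suffices to search within an $(m+q)$-dimensional space containing the inputs.

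For $k(z,z')=\langle z,z'\rangle$ this is supervised PCA. If $x$ is itself the feature vector of a bounded input kernel, it is KSPCA.

**Definition 4 (Minimax Excess Risk)**
The excess risk of $\hat P$ is $\sup_Pf(P,\mathcal D)-f(\hat P,\mathcal D)$, where $P$ ranges over rank-$q$ projections. The minimax excess risk is
$$R_k(m,q)=\inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathbb E\Big[\sup_Pf(P,\mathcal D)-f(\mathcal A(S),\mathcal D)\Big],$$
where $\mathcal A$ ranges over possibly randomized algorithms that output a rank-$q$ projection. The *sample complexity* $m_k(\epsilon,q)$ is the least $m\ge2$ with $R_k(m,q)\le\epsilon$.

## 4. A Trichotomy of Dimension-Independent Generalization Bounds

**Theorem 5 (Main Result)**
Let $k$ be a non-constant Lipschitz isotropic kernel. For all $m,q\ge2$,
$$R_k(m,q)\asymp\begin{cases}\dfrac1m&\text{(i) if $k$ is affine,}\\[2mm] \dfrac1{\sqrt{qm}}+\dfrac1m&\text{(ii) if $k$ is a non-affine dot-product kernel,}\\[2mm] \min\Big\{1,\sqrt{\dfrac qm}\Big\}&\text{(iii) otherwise.}\end{cases}$$
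Every empirical maximizer attains these rates, and the lower bounds hold with labels in $\{-1,1\}$. The Lipschitz assumption is used only for the upper bound in (iii). Without it, that bound becomes $O\big(\omega(\min\{1,\sqrt{q/m}\})\big)$.

For small $\epsilon$, the three sample complexities are of order
$$\frac1\epsilon,\qquad \frac1\epsilon+\frac1{q\epsilon^2},\qquad \frac q{\epsilon^2}.$$

Case (i) is the setting of Ashtiani and Ghodsi (2015). Polynomial kernels of degree at least two fall under (ii), as does the exponential kernel $e^{\langle z,z'\rangle}$, which is universal (Steinwart, 2001). The Gaussian, Laplace and distance-covariance kernels fall under (iii). Note that the Gaussian kernel $e^{-\|z-z'\|^2/2}$ is the exponential kernel normalized to have unit diagonal. This normalization reverses the dependence on $q$.

Janson (2019) observed that an orthogonal projection can increase distance covariance. The next result shows that this phenomenon is exactly the obstruction to a guarantee independent of $q$.

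**Corollary 6 (Characterization)**
For a non-constant isotropic kernel $k$, not necessarily Lipschitz, the following are equivalent.

(a) $k$ is a dot-product kernel.

(b) $\sup_{q\ge2}m_k(\epsilon,q)<\infty$ for every $\epsilon>0$.

(c) $f(P,\mathcal D)\le f(I,\mathcal D)$ for every orthogonal projection $P$ and every $\mathcal D$.

If they fail, then $m_k(\epsilon,q)=\Theta(q)$ for every sufficiently small fixed $\epsilon$.

The list of three rates does require the Lipschitz assumption, as the kernels of fractional distance covariance show.

**Proposition 7 (Rough Kernels)**
Let $0<\alpha<1$ and $k(z,z')=\frac12(\|z\|^\alpha+\|z'\|^\alpha-\|z-z'\|^\alpha)$. Then $R_k(m,q)\asymp(q/m)^{\alpha/2}$ for $2\le q\le m$.

## 5. Proofs

The main difficulty is case (iii), where the kernel has no explicit form. Section 5.1 controls its Rademacher complexity, and Section 5.2 finds a configuration of points from which hard distributions can be built. Section 5.3 gives two tools for lower bounds. Throughout, we write
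$$\phi_0(z)=\phi(z)-\phi(0),\qquad k_0(z,z')=\langle\phi_0(z),\phi_0(z')\rangle.$$

### 5.1 A Rademacher Bound for Isotropic Kernels

Below, $\sigma_i$ and $\sigma_{ij}$ are independent uniform signs. We use the following inequality of Maurer (2016, Corollary 4).

**Theorem 8 (Vector Contraction)**
Let $h_1,\dots,h_n:\mathbb R^p\to\mathbb R$ be $L$-Lipschitz, and let $v_i(U)\in\mathbb R^p$ be vectors indexed by a parameter $U$. Then
$$\mathbb E\sup_U\sum_i\sigma_ih_i(v_i(U))\le\sqrt2L\ \mathbb E\sup_U\sum_{i,j}\sigma_{ij}v_i(U)_j.$$

A direct application to the $q$ features would lose a factor $\sqrt q$. Instead, we describe a pair of vectors, up to rotation, by four averages over Gaussian sketches of fixed dimension. Averaging over coordinates was used for a similar purpose by Kozdoba and Mannor (2021).

For $M\in\mathbb R^{6\times2}$, define
$$(\psi_1,\psi_2,\psi_3)(M)=\sqrt{\tfrac\pi2}\,\big(|M_{11}|,\ |M_{12}|,\ |M_{11}+M_{12}|\big),\qquad \psi_4(M)=\frac{\sqrt{\det M^TM}}{\|M\|},$$
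with $\psi_4(0)=0$. All four functions are $2$-Lipschitz. For $\psi_4$, note that it equals $s_1s_2/\sqrt{s_1^2+s_2^2}$, a $1$-Lipschitz function of the vector of singular values, which is itself $1$-Lipschitz in $M$.

Let $G$ be a standard Gaussian $6\times2$ matrix. For a positive semidefinite $2\times2$ matrix $A$, define $\rho(A)\in\mathbb R^4$ by $\rho_j(A)=\mathbb E\,\psi_j(GA^{1/2})$.

**Lemma 9 (Four Coordinates for a Pair)**
There is an absolute constant $C_0$ such that $\|A^{1/2}-B^{1/2}\|\le C_0\|\rho(A)-\rho(B)\|$ for all positive semidefinite $2\times2$ matrices $A$ and $B$.

**Proof** Let $W=G^TG$, with eigenvalues $\lambda_1\ge\lambda_2$. By direct computation,
$$\rho_1^2=A_{11},\qquad \rho_2^2=A_{22},\qquad \rho_3^2=A_{11}+A_{22}+2A_{12},\qquad \rho_4=\sqrt{\det A}\ h(A),$$
where $h(A)=\mathbb E\sqrt{\det W/\mathbf{tr}(AW)}$.

First consider matrices of trace one. On this set $\rho$ is bounded, and the first three identities show that $A$ is a Lipschitz function of $\rho(A)$. Since $\lambda_2\le\mathbf{tr}(AW)\le\lambda_1$, we have
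$$h(A)\ge\mathbb E\sqrt{\lambda_2}>0,\qquad |h(A)-h(B)|\le\mathbb E\big[\lambda_1^{3/2}/\lambda_2\big]\,\|A-B\|.$$
The last expectation is finite by the Cauchy-Schwarz inequality. Indeed, $1/\lambda_2\le\mathbf{tr}\,W^{-1}$, and each diagonal entry of $W^{-1}$ is the reciprocal of a $\chi^2_5$ variable, hence square integrable.

Therefore $\sqrt{\det A}=\rho_4/h(A)$ is a Lipschitz function of $\rho(A)$. By the Cayley-Hamilton theorem,
$$A^{1/2}=\frac{A+\sqrt{\det A}\,I}{\sqrt{1+2\sqrt{\det A}}},$$
so the claim holds for trace one, with some constant $C$.

A general pair can be written as $s^2A$ and $t^2B$, with $s,t\ge0$ and $A,B$ of trace one. Their images are $s\rho(A)$ and $t\rho(B)$. If $\eta$ is the distance between these images, the first two coordinates give $|s-t|\le\eta$. Hence
$$\|sA^{1/2}-tB^{1/2}\|\le|s-t|+Ct\|\rho(A)-\rho(B)\|\le\eta+C\eta\,(1+\|\rho(A)\|).$$
■

**Lemma 10 (Rademacher Bound)**
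Let $k$ be isotropic, $x_i,x_i'\in\mathcal B$ and $|w_i|\le1$. For an absolute constant $C_1$,
$$\mathbb E\sup_{U^TU=I}\frac1n\sum_{i=1}^n\sigma_iw_i\,k(U^Tx_i,U^Tx_i')\le C_1\,\omega\big(\sqrt{q/n}\big).\tag{4}$$

**Proof** Let $X_i=[x_i\ \ x_i']$ and $A_i(U)=X_i^TUU^TX_i$. For a pair $(z,z')$ with Gram matrix $A$, write $k(z,z')=F(\rho(A))$. The columns of $A^{1/2}$ also have Gram matrix $A$, so Lemma 9 gives $|F(r)-F(r')|\le\omega(C_0\|r-r'\|)$ on the domain of $F$.

Put $\eta=\sqrt{q/n}$ and $L=C_0\,\omega(\eta)/\eta$. The function $r\mapsto\inf_{r'}\{F(r')+L\|r-r'\|\}$ is $L$-Lipschitz on $\mathbb R^4$. It is within $\omega(\eta)$ of $F$, because concavity gives $\omega(t)\le(1+t/\eta)\,\omega(\eta)$. By Theorem 8, the left side of (4) is at most
$$\omega(\eta)+\frac{\sqrt2L}n\sum_{j=1}^4\mathbb E\sup_U\sum_i\sigma_i\,\rho_j(A_i(U)).\tag{5}$$

Let $Z$ be a standard Gaussian $6\times q$ matrix. The rows of $ZU^TX_i$ are independent with covariance $A_i(U)$, so $\rho_j(A_i(U))=\mathbb E_Z\,\psi_j(ZU^TX_i)$. Move $\mathbb E_Z$ outside the supremum and apply Theorem 8 again. With independent $6\times2$ sign matrices $\Xi_i$, each of the four expectations in (5) is at most
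$$2\sqrt2\ \mathbb E\sup_U\Big\langle ZU^T,\sum_i\Xi_iX_i^T\Big\rangle\le2\sqrt2\ \mathbb E\|Z\|\ \mathbb E\Big\|\sum_i\Xi_iX_i^T\Big\|\le2\sqrt2\sqrt{6q}\sqrt{12n}=24\sqrt{qn}.$$
This proves (4) with $C_1=1+96\sqrt2\,C_0$. ■

### 5.2 A Geometric Property of Kernels That Are Not Dot-Product Kernels

We look for a point $u$ with two properties. No contraction should increase $\|\phi_0(u)\|$, and $k_0(u,\cdot)$ should be sensitive to directions orthogonal to $u$.

**Lemma 11 (Anchor Point)**
Let $k$ be isotropic and not a dot-product kernel. Then there are a non-zero $u\in\mathcal B$, a multiple $z$ of $u$, and $t>0$ with $\|z\|^2+t^2\le1$, such that

1. $\|\phi_0(v)\|\le\|\phi_0(u)\|$ whenever $\|v\|\le\|u\|$;
2. $\gamma:=k_0(u,z+te)-k_0(u,z)\ne0$, where $e$ is any unit vector orthogonal to $u$.

**Proof** Call $u\in\mathcal B$ *flat* if $k_0(u,z+v)=k_0(u,z)$ whenever $z+v\in\mathcal B$ and $v$ is orthogonal to both $u$ and $z$. By isotropy, flatness depends only on $\|u\|$. The origin is flat.

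We first show that some point is not flat. Suppose otherwise. Then we can extend each argument of $k_0$ in turn to a unit vector, by adding a vector orthogonal to both arguments. This changes neither the value of $k_0$ nor the inner product. Hence $k_0(z,z')=g(\langle z,z'\rangle)$ for some $g$ with $g(0)=0$. Now
$$k(z,z')=k_0(z,z')+b(z)+b(z')+k(0,0),\qquad b(z)=\langle\phi_0(z),\phi(0)\rangle=k(z,0)-k(0,0).$$
The vectors $\phi_0(re_j)$ are bounded and pairwise orthogonal, so $b(re_j)\to0$ as $j\to\infty$. Since $b$ is radial, $b=0$. Thus $k$ is a dot-product kernel, a contradiction.

Let $r$ be the norm of a non-flat point. The function $\|\phi_0(\cdot)\|$ is radial and continuous, so it has a maximizer $u$ on the ball of radius $r$. This $u$ has property 1.

We claim that $u$ is not flat. Suppose it is, and choose $w$ with $\|w\|=r$ and $w-u\perp u$. Flatness gives $k_0(u,w)=k_0(u,u)$, so
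$$\|\phi_0(w)-\phi_0(u)\|^2=\|\phi_0(w)\|^2-\|\phi_0(u)\|^2\le0.$$
Thus $\phi_0(w)=\phi_0(u)$. Take any $z$ and any $v$ orthogonal to $w$ and $z$ with $z+v\in\mathcal B$. Choose $v'$ of the same norm as $v$, orthogonal to $u$, $w$ and $z$. Then
$$k_0(w,z+v)=k_0(w,z+v')=k_0(u,z+v')=k_0(u,z)=k_0(w,z).$$
So $w$ is flat, contradicting the choice of $r$.

Since $u$ is not flat, $u\ne0$, and $k_0(u,\cdot)$ takes different values at two points having the same projection $z$ onto the line of $u$. At one of them it differs from $k_0(u,z)$. Write that point as $z+te$. By isotropy, $\gamma$ does not depend on the choice of $e$. ■

### 5.3 Two Tools for Lower Bounds

The first tool is a form of Assouad's method (see Tsybakov, 2009).

**Lemma 12 (Hidden Signs)**
Let $\mathcal D_\tau$, $\tau\in\{-1,1\}^n$, be distributions with labels in $\{-1,1\}$ and a common marginal of $x$. Suppose that flipping one coordinate of $\tau$ changes $\mathbb E[y\mid x]$ only on a set of mass at most $1/n$. Suppose that on this set the two values lie in $[-\frac34,\frac34]$ and differ by at most $2\theta$. If $\tau$ is uniform and $S\sim\mathcal D_\tau^m$, then every possibly randomized statistic $T(S)\in[-1,1]$ satisfies
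$$\mathbb E[\tau_iT]\le3\theta\sqrt{m/n}\qquad\text{for all }i.$$

**Proof** The $\chi^2$ divergence between signs with means $a$ and $b$ is $(a-b)^2/(1-b^2)$. Neighboring distributions therefore have Kullback-Leibler divergence at most $10\theta^2/n$. Given the other coordinates of $\tau$, the expectation is at most the total variation distance between the two laws of $S$. Pinsker's inequality bounds this by $\theta\sqrt{5m/n}$. ■

The second tool uses the fact that an algorithm cannot find directions that are absent from its sample.

**Lemma 13 (Hidden Directions)**
Let $\Lambda(j)=\sup_P\big\|\sum_{i=1}^j\phi_0(Pe_i)\big\|^2$, where $P$ ranges over rank-$q$ projections. For every $n>m$,
$$R_k(m,q)\ge\frac{\Lambda(n)-\max_{j\le m}\Lambda(j)}{4n^2}.$$

**Proof** Take $n$ disjoint blocks of $N$ basis vectors, and choose $v_i$ uniformly from the $i$-th block, independently. Let $\mathcal D_v$ give mass $1/2$ to $(0,-1)$ and mass $1/(2n)$ to each $(v_i,1)$. Then
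$$f(P,\mathcal D_v)=\frac1{4n^2}\Big\|\sum_{i=1}^n\phi_0(Pv_i)\Big\|^2,$$
and its supremum is $\Lambda(n)/(4n^2)$.

Let $\hat P$ be the output of any algorithm. At most $m$ of the $v_i$ occur in the sample, and their part of the sum has squared norm at most $\max_{j\le m}\Lambda(j)$. Given the sample and $\hat P$, every other $v_i$ is still uniform on its block, so the conditional mean of $\|\hat Pv_i\|^2$ is at most $q/N$. The map $\phi_0$ is bounded, continuous and zero at the origin. Hence the effect of these terms on $\mathbb Ef(\hat P,\mathcal D_v)$ vanishes as $N\to\infty$. ■

### 5.4 Proof of the Main Result

**Upper bounds in (i) and (ii).** Let $\hat\mu$ be the mean of the sample labels, and put
$$c=\mathbb E[\bar y\phi(x)],\qquad \hat c=\frac1m\sum_i(y_i-\hat\mu)\phi(x_i),\qquad \Delta=\|\hat c-c\|.$$
Then
$$\Delta\le\Big\|\frac1m\sum_i\bar y_i\phi(x_i)-c\Big\|+|\hat\mu-\mu|.\tag{6}$$
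Since $\mathbb E\|\bar y\phi(x)\|^2\le\mathbb E\bar y^2\le1$, this gives $\mathbb E\Delta^2\le4/m$.

Let $d(P)=\|(I-\Gamma_P)c\|$ and $d_*=\inf_Pd(P)$. By (1), $f(P,\mathcal D)=\|c\|^2-d(P)^2$. In the same way, an empirical maximizer $\hat P$ minimizes $\|(I-\Gamma_P)\hat c\|$, which is within $\Delta$ of $d(P)$ for every $P$. Hence $d(\hat P)\le d_*+2\Delta$, and the excess risk satisfies
$$d(\hat P)^2-d_*^2\le4d_*\Delta+4\Delta^2.\tag{7}$$

If $k$ is affine, any $P$ that fixes $\mathbb E[\bar yx]$ has $d(P)=0$. The expected excess risk is then at most $16/m$.

In general, we bound $d_*$ by Maurey's sampling argument (Pisier, 1981). Draw $q$ points $(x_i',y_i')$ from $\mathcal D$ and let $c'=\frac1q\sum_i\bar y_i'\phi(x_i')$. Since $\mathbb E\|c-c'\|^2\le1/q$, some draw has $\|c-c'\|\le1/\sqrt q$. A rank-$q$ projection that fixes these $q$ inputs satisfies $\Gamma_Pc'=c'$. Therefore $d_*\le1/\sqrt q$, and the expected excess risk is at most
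$$\frac8{\sqrt{qm}}+\frac{16}m.$$

High-probability bounds follow as well. Changing one sample point changes the right side of (6) by at most $6/m$. By McDiarmid's inequality, with probability at least $1-\delta$ we may replace $\Delta$ in (7) by $(2+\sqrt{18\log(1/\delta)})/\sqrt m$.

**Upper bound in (iii).** As $k$ is non-constant, $\omega(1)>0$, and concavity gives $\omega(t)\ge t\,\omega(1)$ on $[0,1]$. For $q\ge m$, the bound follows from $0\le f\le1$. Assume $q<m$, and consider the U-statistic
$$Q(P)=\frac1{m(m-1)}\sum_{i\ne j}\bar y_i\bar y_j\,k(Px_i,Px_j).$$
Its mean is $f(P,\mathcal D)$. Changing the centering and removing the diagonal in (3) gives $|f(P,S)-Q(P)|\le4|\hat\mu-\mu|+8/m$ for all $P$.

Let $n=\lfloor m/2\rfloor\ge m/3$. The statistic $Q$ is the average, over permutations of the sample, of means over $n$ disjoint pairs (Hoeffding, 1963). Jensen's inequality, symmetrization, and Lemma 10 with weights $\bar y\bar y'/4$ give, for either sign,
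$$\mathbb E\sup_P\pm\big(Q(P)-f(P,\mathcal D)\big)\le8C_1\,\omega\big(\sqrt{q/n}\big).$$
The excess risk of an empirical maximizer is at most the sum of the two one-sided uniform deviations of $f(\cdot,S)$ from $f(\cdot,\mathcal D)$. Its expectation is therefore at most
$$16\sqrt3\,C_1\,\omega\big(\sqrt{q/m}\big)+\frac8{\sqrt m}+\frac{16}m=O\Big(\omega\big(\sqrt{q/m}\big)\Big).$$

**Lower bound in (i), and in (ii) when $q\ge2m$.** Let $a=\sum_{j\ge1}a_j>0$. The vectors $\phi_0(e_i)$ are orthogonal with squared norm $a$, so (1) gives $\Lambda(j)\le ja$. Equality holds if $j\le q$, by taking $P$ to fix $e_1,\dots,e_j$. It also holds if $k$ is affine, by taking $P$ to fix $e_1+\dots+e_j$. Lemma 13 with $n=2m$ gives $R_k(m,q)\ge a/(16m)$. This suffices, since $1/\sqrt{qm}\le1/m$ when $q\ge2m$.

**Lower bound in (ii) when $q<2m$.** We remove the affine part of the kernel with a second difference. Let
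$$\zeta(v)=\tfrac14\big(\phi(v/3)-2\phi(2v/3)+\phi(v)\big),\qquad b_j=\frac{1-2^{j+1}+3^j}{4\cdot3^j}.$$
Here $b_0=b_1=0$ and $b_j>0$ for $j\ge2$. Since $k$ is not affine, $\kappa=\sum_ja_jb_j^2$ is positive, and
$$\langle\zeta(v),\zeta(v')\rangle=\sum_{j\ge2}a_jb_j^2\langle v,v'\rangle^j\le\kappa\langle v,v'\rangle^2.\tag{8}$$

Take $2q$ orthonormal vectors $v_p$, indexed by $p=(i,s)\in\{1,\dots,q\}\times\{-1,1\}$. Let $\theta=\frac16\sqrt{q/m}\le\frac14$. For $\tau\in\{-1,1\}^q$, put $\beta_p=\frac12+\theta s\tau_i$ and define $\mathcal D_\tau$ as follows. Choose $p$ uniformly. Let $x$ be $v_p/3$, $2v_p/3$ or $v_p$ with probabilities $\frac14,\frac12,\frac14$. Let $y$ be a sign with mean $\beta_p$, $-\beta_p$ or $\beta_p$, respectively. Then $\mathbb Ey=0$.

Write $P_{pp'}=\langle Pv_p,Pv_{p'}\rangle$ and $T_i(P)=\|Pv_{(i,1)}\|^2-\|Pv_{(i,-1)}\|^2\in[-1,1]$. We have
$$\begin{aligned}4q^2f(P,\mathcal D_\tau)=\Big\|\sum_p\beta_p\zeta(Pv_p)\Big\|^2&\le\kappa\sum_{p,p'}\beta_p\beta_{p'}P_{pp'}^2\le\kappa\sum_p\beta_p^2P_{pp}\\&\le\kappa\Big[q\big(\tfrac14+\theta^2\big)+\theta\sum_i\tau_iT_i(P)\Big].\end{aligned}$$
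The first inequality is (8). The second uses $2\beta_p\beta_{p'}\le\beta_p^2+\beta_{p'}^2$ and $\sum_{p'}P_{pp'}^2\le P_{pp}$. The third uses $\sum_pP_{pp}\le q$.

For the projection onto the span of the vectors $v_{(i,\tau_i)}$, all three are equalities and $\tau_iT_i=1$. For the output of any algorithm and uniform $\tau$, Lemma 12 gives $\mathbb E[\tau_iT_i(\hat P)]\le\frac12$. Hence
$$R_k(m,q)\ge\frac{\kappa\theta}{8q}=\frac{\kappa}{48\sqrt{qm}}.$$
This suffices, since $1/m\le\sqrt2/\sqrt{qm}$ when $q<2m$.

**Lower bound in (iii).** Take $u,z,t,\gamma$ from Lemma 11, and note that $|\gamma|\le4$. Put
$$n=q-1,\qquad\theta=\frac{|\gamma|}{8+24\sqrt{m/n}}\le\frac12.$$
Choose orthonormal vectors $v_{i,s}\perp u$, for $i\le n$ and $s=\pm1$, and let $x_{i,s}=z+tv_{i,s}$.

For $\tau\in\{-1,1\}^n$, let $\mathcal D_\tau$ give mass $\frac14$ to each of $(u,1)$ and $(0,-1)$. It gives mass $\frac1{4n}$ to each input $x_{i,s}$, whose label is a sign with mean $\theta s\tau_i$. Then $\mathbb Ey=0$ and
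$$16f(P,\mathcal D_\tau)=\big\|\phi_0(Pu)+\theta V_\tau(P)\big\|^2,\qquad V_\tau(P)=\frac1n\sum_i\tau_i\big(\phi(Px_{i,1})-\phi(Px_{i,-1})\big).\tag{9}$$

Let $P_\tau$ be the rank-$q$ projection onto the span of $u$ and the vectors $v_{i,\tau_i}$. It fixes $x_{i,\tau_i}$ and sends $x_{i,-\tau_i}$ to $z$. Thus $\langle\phi_0(u),V_\tau(P_{\pm\tau})\rangle=\pm\gamma$, and
$$16\sup_Pf(P,\mathcal D_\tau)\ge\|\phi_0(u)\|^2+2\theta|\gamma|.\tag{10}$$

Now let $\hat P$ be the output of any algorithm, with $\tau$ uniform. Property 1 of Lemma 11 gives $\|\phi_0(\hat Pu)\|\le\|\phi_0(u)\|$, and clearly $\|V_\tau(\hat P)\|\le2$. The statistics
$$T_i=\big\langle\phi_0(\hat Pu),\ \phi(\hat Px_{i,1})-\phi(\hat Px_{i,-1})\big\rangle$$
lie in $[-4,4]$, so Lemma 12 gives $\mathbb E[\tau_iT_i]\le12\theta\sqrt{m/n}$. Expanding (9), we get
$$16\,\mathbb Ef(\hat P,\mathcal D_\tau)\le\|\phi_0(u)\|^2+\theta^2\big(24\sqrt{m/n}+4\big)\le\|\phi_0(u)\|^2+\theta|\gamma|.$$
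Comparing with (10) yields
$$R_k(m,q)\ge\frac{\theta|\gamma|}{16}=\frac{\gamma^2}{128\big(1+3\sqrt{m/(q-1)}\big)},$$
which is of order $\min\{1,\sqrt{q/m}\}$. ■

Note that the last construction lies in dimension $2q-1$ and uses only that $\hat P$ is a contraction. The bound therefore persists if the algorithm may output any linear map of operator norm at most one, whatever its rank.

### 5.5 Proofs of the Remaining Results

**Proof of Corollary 6** Condition (a) implies (b) by Theorem 5, and it implies (c) by (1).

Suppose that (a) fails. For small $\epsilon$, the lower bound in (iii) gives $m_k(\epsilon,q)=\Omega(q/\epsilon^2)$, so (b) fails. The upper bound in terms of $\omega$ gives $m_k(\epsilon,q)=O(q)$ for each fixed $\epsilon$.

Finally, consider (9) with $n=1$. By isotropy, $\langle\phi_0(u),V_\tau(I)\rangle=0$, so $16f(I,\mathcal D_\tau)\le\|\phi_0(u)\|^2+4\theta^2$. Since $0<\theta\le|\gamma|/8$, this is smaller than the right side of (10). Thus (c) fails, already for a projection of $\mathbb R^3$ onto a plane. ■

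**Proof of Proposition 7** The upper bound follows from Theorem 5 with $\omega(t)=Ct^\alpha$.

For the lower bound, choose a multiple $n$ of $q$ in $[4m,5m]$ and put $t=\sqrt{q/n}$. Split $e_1,\dots,e_n$ into $q$ equal groups, and let $P$ project onto the span of the group sums. The vectors $Pe_i$ have norm $t$, and any two are equal or orthogonal. Here $k_0=k$, and each kernel value among these vectors is at least $(1-2^{\alpha/2-1})t^\alpha\ge t^\alpha/4$. Thus $\Lambda(n)\ge n^2t^\alpha/4$.

On the other hand, $\|\phi_0(v)\|=\|v\|^{\alpha/2}$ and $\sum_i\|Pe_i\|^2\le q$ for every rank-$q$ projection. For $j\le m$, concavity gives
$$\Lambda(j)\le m^2(q/m)^{\alpha/2}=n^2t^\alpha(m/n)^{2-\alpha/2}\le n^2t^\alpha/8.$$
By Lemma 13, $R_k(m,q)\ge t^\alpha/32\ge\frac1{32}\big(\frac q{5m}\big)^{\alpha/2}$. ■

## 6. Conclusions

We classified the Lipschitz isotropic kernels by the sample complexity of maximizing HSIC over projections. For dot-product kernels, projecting the input also projects its feature vector. A single estimated vector then determines the objective for all subspaces, and additional features reduce the part of it that can be lost. For every other isotropic kernel, a projection can increase HSIC, and learning which directions to discard takes a number of samples linear in $q$.

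Cases (ii) and (iii) are not specific to the linear label kernel. They hold for any bounded, measurable, non-constant label kernel with a separable feature space, with constants depending on both kernels. In the upper bounds, one replaces $\bar y$ by the centered label feature vector and products by tensor or inner products. In the lower bounds, one restricts to two labels with distinct feature vectors, which multiplies the objective by a positive constant.

Two questions remain. Our rates are statistical, and we do not know for which non-linear kernels an efficient algorithm attains them. Also, Proposition 7 shows that rough kernels produce further rates, and it would be interesting to determine the exact rate for every continuous isotropic kernel.
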